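# Least-Restrictive Safety Filtering of Unknown Systems With Near-Minimax Violation Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasibility-based safe reinforcement learning uses the zero level set of a learned risk critic to decide which actions preserve safety forever. We determine, up to logarithmic factors, how many violations this costs when the dynamics are unknown. We propose the Nested-Critic Filter (NCF), which can be placed in front of an arbitrary controller and, with high probability, never blocks an action compatible with persistent safety. In a linear Markov decision process of dimension $d$, NCF fails $\widetilde O(d^3)$ times in $T$ steps, with only polylogarithmic dependence on $T$. The bound requires no safe baseline policy, safety margin, minimum transition probability, or bound on the time to failure. A matching $\Omega(d^3)$ lower bound holds when features are observed at visited states. For $\nu$-smooth transition kernels on a $D$-dimensional state–action space, the minimax number of failures is $\widetilde\Theta(T^{D/(D+\nu)})$. For unknown analytic dynamics with sufficiently smooth bounded noise it is polylogarithmic, although it is linear in $T$ without noise. In linear models, a standard learner run behind NCF has square-root regret against the best persistently safe policy.

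## I. Introduction

A state that satisfies every constraint may already be one from which violations cannot be ruled out. Feasibility-based safe reinforcement learning (RL) therefore seeks the largest set in which the system can be kept forever, and optimizes the task inside that set [1]–[3].

Hao, Liu, and Xu [1] represent long-horizon risk by the Constraint Aggregation Function (CAF) and prove that its zero level set is the feasible set of the policy. Their optimization guarantees assume exact gradients. For a learned critic they replace the zero level by a small threshold, without a guarantee. A threshold that is too low discards safe actions, possibly those of the optimal policy. One that is too high admits violations indefinitely.

This raises a basic question. *How many violations must a learner accept if it starts without any safe behavior and may never discard a safe action?*

The difficulty is that the set to be avoided is itself being learned. Blocking actions creates states with no remaining action. Those states must then be avoided, which requires blocking further actions, and no bound on the depth of this recursion is given in advance. We show that the entire recursion costs one additional factor of the dimension, up to logarithms, and that this factor is necessary.

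### A. Related Work

Safety filters, or shields, are usually built from a model or from bounds on its uncertainty [4], [5]. A least-restrictive filter, once available, separates safety from task optimization [6]. Data-driven constructions include probabilistic invariant sets for linear Markov decision processes (MDPs) [7] and filters for finite-horizon viability [8]. Finite mistake bounds are known for parametric systems that come with a robust control oracle [9].

In RL with linear function approximation, zero violation is attainable given a known safe action in every state [10] or a known safe subgraph [11]. Without such knowledge, Wei, Liu, and Ying [12] obtain $\widetilde O(H\sqrt{dK})$ violation over $K$ episodes of length $H$, assuming that every state has a safe action. They also prove a $\sqrt K$ lower bound. Their constraint is the sign of the mean of a noisy cost. Here, as in [1], violations are observed exactly and the uncertainty lies in the dynamics, so that lower bound does not apply.

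Small-loss bounds [13], [14] give polylogarithmic total cost when the optimal cost is zero. They require the learner to select actions so as to minimize that cost, and they do not keep every safe action available to another controller.

Closest to our problem are the tabular methods of Castellano et al. [15] and Xiong, Du, and Huang [16]. They block a state–action pair after seeing it lead to a state known to be infeasible. In a continuous space no pair need be visited twice, so blocking must rest on statistical generalization. To our knowledge, the minimax cost of doing so has not been determined.

Several of our tools are borrowed. Inverse-uncertainty weights come from corruption-robust bandits [17], the determinant potential from [18], and the grouping argument in Lemma 1 from eluder-dimension analysis [19]. Bounding a variance by its mean is the standard small-loss device, and local polynomial features were used for RL in [20]. The new elements are the nested critics, their analysis in reverse time, and the cubic lower bound.

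### B. Summary of Results

First, we prove that NCF never blocks a feasible action and fails $O(d^3\log^3(dT)\log(T/\delta))$ times in a linear MDP, with probability $1-\delta$ (Theorem 1). The guarantee holds for every controller and for all $T$ simultaneously.

Second, we prove that $\Omega(d^3)$ failures are necessary (Theorem 2).

Third, we reduce persistently safe RL to unconstrained RL (Theorem 3). In linear MDPs, the cumulative CAF over $K$ episodes is polylogarithmic in $K$, while the regret against the globally optimal safe policy is $\widetilde O(\sqrt K)$.

Finally, we obtain the minimax rate for smooth stochastic systems (Theorem 4) and show that noise is essential for it (Proposition 2).

Section II formulates the problem, and Section III presents NCF. Section IV gives the main guarantees, Section V treats nonlinear systems, and Section VI concludes. Throughout, tildes hide logarithmic factors.

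## II. Safety Filters and the Maximal Feasible Set

### A. Preliminaries: Notation, Feasibility, and Problem Setup

Consider an MDP with Borel state and action spaces $\mathcal X,\mathcal U$, unknown transition kernel $P$, reward $r\in[0,1]$, and discount factor $\gamma\in(0,1)$. We write $z=(x,u)$ and $\|v\|_A=(v^\top Av)^{1/2}$, and denote projection onto $\mathcal X$ by $\operatorname{proj}$. Measurable means universally measurable, so projections of Borel sets are measurable.

The constraints define a Borel set $\mathcal X_{\rm safe}$, and the learner sees whether each visited state belongs to it. The feasible set $\mathcal X^\pi_{\rm feas}$ of a stationary policy $\pi$ consists of the states from which $\pi$ almost surely stays in $\mathcal X_{\rm safe}$ forever. Given $s:\mathcal X\to[0,1]$ that vanishes exactly on $\mathcal X_{\rm safe}$, the CAF of [1] is

$$
F^\pi(x)=\mathbb E\Big[\sum_{t\ge0}\gamma^t s(x_t)\prod_{j<t}\big(1-s(x_j)\big)\,\Big|\,x_0=x\Big]. \tag{1}
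$$

**Definition 1 (Feasible pairs).** A set $\mathcal V\subseteq\mathcal X_{\rm safe}\times\mathcal U$ is *invariant* if $P(B\mid z)=0$ whenever $z\in\mathcal V$ and the measurable set $B$ is disjoint from $\operatorname{proj}\mathcal V$. The union $\mathcal Z^\star$ of all invariant sets is the set of *feasible pairs*, and $\mathcal X^\star=\operatorname{proj}\mathcal Z^\star$ is the *maximal feasible set*.

The set $\mathcal Z^\star$ is itself invariant. By the Markov property, so is
$\{(x,u):x\in\mathcal X^\pi_{\rm feas},\ P(\mathcal X^\pi_{\rm feas}\mid x,u)=1\}$.
Hence a policy started in its feasible set almost surely uses only feasible pairs.

A *filter* observes past transitions and announces a set of allowed actions at each visited state. At each time $t=1,2,\dots$, a *controller* either passes or applies an allowed action. The controller may be adaptive and may know $P$.

A transition is a *failure* if it reaches a state that is unsafe or has no allowed action. The system is reset after each failure, and the controller may also reset it at any other time. The controller chooses the initial and reset states in $\mathcal X^\star$. Let $N_T$ be the number of failures up to time $T$. If the plant cannot be reset on demand, the rest of an episode after a failure can be run arbitrarily and ignored. Then $N_T$ bounds the number of episodes that contain a violation.

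**Definition 2 (Permissive filter).** Let $\delta\in(0,1)$. A filter is *$\delta$-permissive* for a class of systems if, for every system in the class and every controller, with probability at least $1-\delta$ it never blocks a feasible pair at a visited state.

### B. Model Class

**Assumption 1 (Locally linear kernel).** The set $\mathcal X_{\rm safe}\times\mathcal U$ is partitioned into $m$ Borel cells and carries a Borel feature map $\phi$ with values in the unit ball of $\mathbb R^d$. There are $W\ge1$ and $\zeta\ge0$ such that, for each cell and each measurable $B\subseteq\mathcal X$, some $w$ with $\|w\|\le W$ satisfies

$$
|P(B\mid z)-\phi(z)^\top w|\le\zeta\quad\text{for all $z$ in the cell.} \tag{2}
$$

The filter knows $d,m,W,\zeta$. On visiting $x$, it sees the cells and features of the pairs $(x,u)$, $u\in\mathcal U$.

Linear MDPs [21] have $m=1$, $\zeta=0$, and $W=O(\sqrt d)$. Finite MDPs have one cell per pair, $d=1$, and $\zeta=0$. Section V verifies the assumption for smooth nonlinear systems.

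## III. NCF: Nested-Critic Filter

NCF maintains a decreasing set $\mathcal Z\subseteq\mathcal X_{\rm safe}\times\mathcal U$ of allowed pairs. Its *dead set* $\mathcal X\setminus\operatorname{proj}\mathcal Z$ is increasing, and a failure is a transition into the current dead set. The filter changes only after failures.

### A. Fixed-Target Risk Critics

Each failure creates a critic in the cell from which the failing transition started. The critic's *target* $C$ is the dead set at that moment and is never changed. The critic estimates $P(C\mid z)$ from later transitions only. It therefore needs no bound that is uniform over a class of sets.

### B. Weighted Regression and the Blocking Rule

Each cell counts the transitions that start in it, which we call its *visits*. For a count $n\ge1$, define

$$
\Gamma_n=d\ln(e+W^2n^2),\qquad \ell_n=\ln\frac{6mn^3}{\delta},\qquad \beta_n=1200\,\Gamma_n\ell_n+2\zeta n. \tag{3}
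$$

A critic stores a matrix $\Lambda$ and a vector $v$. It gives the $n$th visit the regression weight $1/b$, where

$$
b=\max\{\|\phi(z)\|_{\Lambda^{-1}},\,1/n\}. \tag{4}
$$

After a failure at visit $n$, it is updated and blocks the pairs of its cell that satisfy

$$
\phi(z)^\top\Lambda^{-1}v>\beta_n\|\phi(z)\|_{\Lambda^{-1}}+\zeta. \tag{5}
$$

Thus the threshold on the critic is its own uncertainty. An allowed pair has risk at most proportional to that uncertainty, and hence a label of correspondingly small variance. This justifies the large weights in (4).

### C. NCF Algorithm

**Algorithm 1 (NCF).** Start with $\mathcal Z=\mathcal X_{\rm safe}\times\mathcal U$ and no critics. Process each transition $(z,x')$ as follows.

1. Let $n$ be its visit number in the cell of $z$, and set $B=\mathcal X\setminus\operatorname{proj}\mathcal Z$.
2. For each critic $(C,\Lambda,v)$ of this cell, compute $b$ by (4). Add $\phi(z)\phi(z)^\top/b$ and $\phi(z)\mathbf 1[x'\in C]/b$ to the critic's two buffers.
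3. If $x'\in B$, then for each critic of this cell, add the buffers to $\Lambda$ and $v$, empty them, and remove from $\mathcal Z$ the pairs of the cell that satisfy (5).
4. If $x'\in B$, give the cell a new critic $(B,W^{-2}I,0)$, with $B$ as computed in line 1.

The set $\mathcal Z$ and all targets are represented by a list of at most $N_T^2$ tests of the form (5). For finite $\mathcal U$, the work per step is polynomial in $|\mathcal U|$, $d$, and $N_T$. For infinite $\mathcal U$, the algorithm needs a routine that decides whether a state has an allowed action.

## IV. Violation Guarantees for Permissive Filters

### A. Upper Bound

We first bound the total risk that a single critic lets through. Let $z_k$ denote the pair used at the $k$th visit to the critic's cell.

**Proposition 1 (Guarantee for each critic).** Under Assumption 1, with probability at least $1-2\delta/3$, the following holds for all critics. A critic with target $C$, created at visit $a$, never blocks a pair with $P(C\mid z)=0$, and

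$$
\sum_{a<k\le n}P(C\mid z_k)\le7\beta_n\Gamma_n\qquad\text{for all }n>a. \tag{6}
$$

The proof is given in Appendix A. Summing (6) over critics would be circular, because there are as many critics as failures. Instead, we use the fact that a target typically has substantial risk on the data just before its creation, and bounded risk on all later data. In dimension $d$, this pattern cannot repeat often.

**Lemma 1 (Counting in reverse time).** Let $M>0$, and let $\psi_j,w_j\in\mathbb R^d$, $j=1,\dots,L$, satisfy $\sum_j\|\psi_j\|\le n$, $\|w_j\|\le W$, and

$$
\psi_j^\top w_j\ge\tfrac18,\qquad \sum_{i>j}|\psi_i^\top w_j|\le M.
$$

Then $L\le129\,\Gamma_n\lceil M\rceil$.

*Proof.* Place the indices into $\lceil M\rceil$ groups in the order $L,L-1,\dots,1$. When $j$ is placed, the current members $i$ of some group satisfy $\sum_i|\psi_i^\top w_j|\le1$. Put $j$ in that group.

For $G=W^{-2}I+\sum_i\psi_i\psi_i^\top$, summed over those members, we have $\|w_j\|_G^2\le2$. Cauchy–Schwarz gives $\|\psi_j\|_{G^{-1}}^2\ge1/128$, so adding $j$ raises $\ln\det G$ by at least $1/129$. The total increase in a group is at most $d\ln(1+W^2n^2)\le\Gamma_n$. ∎

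**Theorem 1 (Failures of NCF).** Suppose Assumption 1 holds. For every controller, with probability at least $1-\delta$, NCF keeps $\mathcal Z^\star\subseteq\mathcal Z$ at all times, and

$$
N_T\le c\,\Gamma_T^2\,\big(m\,\Gamma_T\ell_T+\zeta T\big)\qquad\text{for all }T\ge1, \tag{7}
$$

where $c$ is an absolute constant. In a linear MDP, $N_T=O\big(d^3\log^3(dT)\log(T/\delta)\big)$.

The proof is given in Appendix B. The bound involves neither the discount factor nor the episode length, and it does not depend on how rarely an infeasible state reveals itself.

### B. Matching Lower Bound

**Theorem 2 (Cubic lower bound).** Let $L=\lfloor(d-1)/4\rfloor\ge1$, and suppose that

$$
X\triangleq\min\Big\{\frac1{250\,\delta},\ \frac{\sqrt T}{19L^3}\Big\}\ge1.
$$

There is a class of finite MDPs satisfying Assumption 1 with $m=1$, $\zeta=0$, and $W=2\sqrt d$ with the following property. Every filter that is $\delta$-permissive for the class has, for some member and some controller,

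$$
\mathbb E N_T\ge\frac{L^3}{12}\ln(1+X). \tag{8}
$$

The proof is given in Appendix C. Every failure counted there is a violation or makes one certain at the next step. For $\delta=1/T$, $d\ge5$, and $T\ge d^7$, the minimax value of $\mathbb EN_T$ therefore lies between $\Omega(d^3\log T)$ and $O(d^3\log^4T)$.

**Remark 1.** Theorem 2 uses the observation model of Section II-B, in which features are seen at visited states. If the entire feature map is given in advance, the first stage of the construction still gives $(L^2/12)\ln(1+X)$. We do not settle whether $d^2$ or $d^3$ is correct in that model.

### C. Task Return and Cumulative Risk

Consider $K$ episodes with initial states $x^k\in\mathcal X^\star$. Each ends at a failure or after

$$
H=\Big\lceil\frac1{1-\gamma}\ln\frac K{1-\gamma}\Big\rceil
$$

steps. Let $\pi_k$ be the policy of episode $k$, extended arbitrarily beyond the episode. Write $J^\pi(x)$ for the discounted return, and let

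$$
J^\star(x)=\sup\{J^\pi(x):x\in\mathcal X^\pi_{\rm feas}\}.
$$

Let $\mathcal M_{\mathcal Z}$ be the $H$-step MDP with rewards $\gamma^tr$ in which only pairs in $\mathcal Z$ are available and the process ends in the dead set.

**Theorem 3 (Reduction to unconstrained RL).** Suppose Assumption 1 holds. Suppose also that a learner, run on any $\mathcal M_{\mathcal Z}$ with arbitrary initial states, has regret at most $A\sqrt k$ after every $k\le K$ episodes with probability at least $1-\delta/K$. Run it behind NCF and restart it after each failure. Let $\bar N$ be the right side of (7) at $T=KH$. Then, with probability at least $1-3\delta$,

$$
\sum_{k=1}^K\big[J^\star(x^k)-J^{\pi_k}(x^k)\big]_+\le A\sqrt{(\bar N+1)K}+1, \tag{9}
$$

$$
\sum_{k=1}^KF^{\pi_k}(x^k)\le2\bar N+2\ln(1/\delta)+1. \tag{10}
$$

*Proof.* Work on the event of Theorem 1. Every policy that is persistently safe from $x^k$ is available in $\mathcal M_{\mathcal Z}$. The optimal value of $\mathcal M_{\mathcal Z}$ is therefore at least $J^\star(x^k)-\gamma^H/(1-\gamma)\ge J^\star(x^k)-1/K$. Since $r\ge0$, the value of $\pi_k$ in $\mathcal M_{\mathcal Z}$ is at most $J^{\pi_k}(x^k)$.

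Each term of (9) thus exceeds the learner's regret in that episode by at most $1/K$. There are at most $\bar N+1$ runs of the learner. A union bound over their possible starting episodes and Cauchy–Schwarz give (9).

The undiscounted series in (1) telescopes to at most one, and its terms vanish before the first violation. Hence $F^{\pi_k}(x^k)\le q_k+\gamma^H$, where $q_k$ is the conditional probability that episode $k$ fails. If $Y_k$ indicates that failure, then $\exp\sum_k(q_k/2-Y_k)$ is a supermartingale. Markov's inequality gives (10). ∎

For an $H$-step linear MDP with finitely many actions and linear rewards, normalized as in [21], LSVI-UCB has regret $O(\sqrt{d^3H^4k}\,\log(2dHk/p))$ over $k$ episodes with probability $1-p$ [21, Theorem 3.1]. If the system is such an MDP, so is $\mathcal M_{\mathcal Z}$, in dimension $d+1$. To see this, replace blocked actions by an allowed one and add a coordinate for an absorbing state.

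The doubling trick then gives $A=\widetilde O(d^{3/2}H^2)$. We obtain a polynomial-time algorithm with $\widetilde O(d^3)$ violating episodes and regret $\widetilde O(d^3(1-\gamma)^{-2}\sqrt K)$. We do not claim that this regret is optimal in $d$ or $\gamma$.

## V. Smooth Nonlinear Systems

Let $\mathcal X_{\rm safe}\times\mathcal U=[0,1]^D$, with at least one action coordinate. In this section NCF is tuned to a given $T\ge2$, and constants may depend on $D$ and on the smoothness parameters.

**Theorem 4 (Smooth kernels).** Let $R\ge2$.

(a) Let $\nu>0$, and consider all kernels such that $P(B\mid\cdot)$ has Hölder $C^\nu$ norm at most $R$ for every $B$. NCF is $\delta$-permissive for this class and, with probability at least $1-\delta$,

$$
N_T=O\big(T^{D/(D+\nu)}\log^3T\,\log(T/\delta)\big).
$$

Conversely, every $\frac12$-permissive filter has $\mathbb EN_T=\Omega(T^{D/(D+\nu)})$ for some such kernel and some controller.

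(b) Let $\sigma\ge1$, and consider all kernels such that $|\partial^\alpha P(B\mid z)|\le R^{|\alpha|+1}(\alpha!)^\sigma$ for all $B$, $z$, and multi-indices $\alpha$. NCF is $\delta$-permissive for this class and, with probability at least $1-\delta$,

$$
N_T=O\big((\log T)^{D(\sigma+2)+3}\log(T/\delta)\big).
$$

The proof is given in Appendix D.

For example, let $x'=f(x,u)+\xi$, where $\xi$ has density $h$. Then $P(B\mid z)=G_B(f(z))$ with $G_B(y)=\int_Bh(x'-y)\,dx'$, and $|\partial^\alpha G_B|\le\|\partial^\alpha h\|_{L^1}$ uniformly in $B$. The condition in (b) defines a Gevrey class, and these classes are closed under composition. Part (b) therefore applies with $\sigma=2$ when $f$ is analytic near the cube and $h(\xi)\propto\exp(-1/(1-\|\xi\|^2))$ on the unit ball. The filter needs the constant $R$, but neither $f$ nor $h$.

The dynamics in [1] are deterministic. In that case smoothness alone does not help.

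**Proposition 2 (Noise is necessary).** Let $\mathcal X=\mathbb R$, $\mathcal X_{\rm safe}=[-1,0]$, $\mathcal U=[-1,1]$, and $x'=f(u)$. Let $f$ range over a neighborhood of the identity in the space of polynomials, under any norm. Every $\delta$-permissive filter has $\mathbb EN_T\ge(1-\delta)T$ for $f(u)=u$ and some controller.

*Proof.* Choose $1>u_1>u_2>\dots>0$ successively, each so small that

$$
f_t(u)=u-u_t\prod_{k<t}\frac{u-u_k}{u_t-u_k}
$$

lies in the neighborhood. At time $t$, the controller resets to $0$ and applies $u_t$ if it is allowed, and otherwise passes. The map $f_t$ agrees with the identity at all earlier inputs. Since $f_t(u_t)=0$, the pair $(0,u_t)$ is feasible under $f_t$. The filter thus allows $u_t$ with probability at least $1-\delta$ under both systems. Under the identity, this action causes a violation. ∎

## VI. Conclusion

We determined, up to logarithmic factors, the number of failures needed to filter an unknown system without ever blocking a feasible action. It is $d^3$ for linear MDPs with features observed online, and $T^{D/(D+\nu)}$ for smooth kernels. Neither rate depends on the horizon. The filter also converts an unconstrained learner into one that competes with the best persistently safe policy.

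The results require resets and a known bound on the model error, and the constants have not been optimized. The exact logarithmic factors and the question in Remark 1 remain open.

## Appendix A: Proof of Proposition 1

Fix a cell. At its $k$th visit, let $\phi_k=\phi(z_k)$, let $x'_k$ be the next state, let $B_k$ be the dead set in line 1 of Algorithm 1, and put $q_k=P(B_k\mid z_k)$. Conditional expectations are taken given the whole history up to the choice of $z_k$. Visits that never occur contribute zero increments. The failures in this cell divide its visits into *phases*, each ending with a failure, except for a possibly unfinished last one.

Consider a critic with target $C$ created at visit $a$. For $k>a$, let $\Lambda_k$ be its matrix in line 2 and let $b_k$ be the value of (4). The matrices $\Lambda_k$ are nondecreasing and are constant within each phase. Define

$$
p_k=P(C\mid z_k),\qquad \eta_k=\mathbf 1[x'_k\in C]-p_k,\qquad \rho_n=\beta_n/2,
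$$

$$
S_n=\sum_{a<k\le n}\frac{\phi_k\eta_k}{b_k},\qquad U_n=\|S_n\|^2_{\Lambda_n^{-1}},\qquad V_n=\sum_{a<k\le n}p_k,
$$

with $U_a=0$. Since $C\subseteq B_k$, we have $p_k\le q_k$. By (4),

$$
\|\phi_k/b_k\|_{\Lambda^{-1}}\le1\qquad\text{whenever }\Lambda\succeq\Lambda_k. \tag{11}
$$

*Step 1: Fix the concentration events.* Because $(1-q)e^q\le1$, the product of $\exp\sum_{k>a}q_k$ and the indicator of no failure in the cell after visit $a$ is a supermartingale. Thus, for fixed $0\le a<n$, except with probability $e^{-\ell_n}$,

$$
\sum_{a<k\le n}q_k\le\ell_n+1\quad\text{if visits }a+1,\dots,n-1\text{ are not failures.} \tag{12}
$$

For the critic created at visit $a$, if there is one, put $c_k=S_{k-1}^\top\Lambda_k^{-1}\phi_k/b_k$. Let $g_{k,n}$ be $(2c_k+1-2p_k)/(3\rho_n)$ clipped to $[-1,1]$. These quantities are predictable.

For $0<\lambda\le1$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ bounds the conditional mean of $e^{\lambda g_{k,n}\eta_k}$ by $e^{\lambda^2p_k}$. Taking $\lambda=1/(84\Gamma_n)$ shows that, except with probability $e^{-\ell_n}$,

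$$
\sum_{a<k\le n}g_{k,n}\eta_k\le\frac{V_n}{84\Gamma_n}+84\Gamma_n\ell_n. \tag{13}
$$

The exceptional probabilities over all cells and all $a<n$ sum to at most $m\sum_n2ne^{-\ell_n}<2\delta/3$. Assume from now on that (12) and (13) always hold.

*Step 2: Derive a confidence bound from $U_n\le\rho_n^2$.* Suppose visit $n>a$ is a failure and $U_n\le\rho_n^2$. Let $\Lambda,v$ be the updated values, and let $w$ represent $C$ in (2). Then

$$
v-\Lambda w=S_n+\sum_{a<k\le n}\frac{\phi_k}{b_k}\,(p_k-\phi_k^\top w)-W^{-2}w.
$$

By (11) and $\Lambda\succeq\Lambda_n\succeq W^{-2}I$, the $\Lambda^{-1}$-norm of this vector is at most $\rho_n+\zeta n+1\le\beta_n$. Hence, throughout the cell,

$$
|\phi(z)^\top\Lambda^{-1}v-P(C\mid z)|\le\beta_n\|\phi(z)\|_{\Lambda^{-1}}+\zeta. \tag{14}
$$

In particular, (5) blocks no pair with $P(C\mid z)=0$.

*Step 3: Bound the accumulated risk.* Suppose $U_k\le\rho_k^2$ for $a\le k<n$. We claim that

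$$
p_k\le2\beta_nb_k+2\zeta,\qquad a<k\le n.
$$

In the critic's first phase this follows from $p_k\le W\|\phi_k\|+\zeta\le b_k+\zeta$. In later phases it follows from (14), because $z_k$ survived the test at the end of the preceding phase.

Truncate the phases at $n$. For each phase $I$ after visit $a$, put $\alpha_I=\sum_{k\in I}\|\phi_k\|_{\Lambda_k^{-1}}^2/b_k$. Definition (4) gives $\sum_{k\in I}b_k\le\alpha_I+\sum_{k\in I}1/k$. Also, (12) gives $\sum_{k\in I}p_k\le\ell_n+1\le2\beta_n$. Together,

$$
\sum_{k\in I}p_k\le2\beta_n\min\{1,\alpha_I\}+\sum_{k\in I}\Big(\frac{2\beta_n}k+2\zeta\Big).
$$

Adding the buffer of phase $I$ to $\Lambda$ multiplies its determinant by at least $1+\alpha_I$. All buffers together have trace at most $n^2$. Therefore

$$
\sum_I\min\{1,\alpha_I\}\le2\sum_I\ln(1+\alpha_I)\le2\Gamma_n.
$$

Since $\sum_{k\le n}1/k\le\Gamma_n$ and $2\zeta n\le\beta_n$, we obtain

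$$
V_n\le7\beta_n\Gamma_n=14\rho_n\Gamma_n. \tag{15}
$$

*Step 4: Close the induction.* Keep the hypothesis of Step 3. Monotonicity of $\Lambda_k$ and (11) give

$$
U_k\le U_{k-1}+2c_k\eta_k+\eta_k^2,\qquad |c_k|\le\sqrt{U_{k-1}}\le\rho_n,
$$

for $a<k\le n$. Thus no $g_{k,n}$ is clipped. Using the identity $\eta_k^2=p_k(1-p_k)+(1-2p_k)\eta_k$, followed by (13) and (15), we find

$$
U_n\le V_n+3\rho_n\sum_{a<k\le n}g_{k,n}\eta_k
\le14\rho_n\Gamma_n+\frac{\rho_n^2}2+252\rho_n\Gamma_n\ell_n\le\rho_n^2.
$$

The last inequality uses $\rho_n\ge600\Gamma_n\ell_n$. By induction, Steps 2 and 3 apply for every $n$. ∎

## Appendix B: Proof of Theorem 1

Work on the event of Appendix A, with the same notation.

*Step 1: Establish permissiveness.* As long as $\mathcal Z^\star\subseteq\mathcal Z$, every target $C$ is disjoint from $\mathcal X^\star$. Invariance gives $P(C\mid z)=0$ on $\mathcal Z^\star$. By Proposition 1, the next update removes no feasible pair. Induction proves that $\mathcal Z^\star\subseteq\mathcal Z$ at all times.

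*Step 2: Reduce to phases with substantial risk.* Fix a cell, and let $J$ be the number of failures among its first $n$ visits. Call visit $k$ *early* if the sum of the $q_i$ in its phase, up to and including $k$, is at most $1/4$. This property is predictable, and the $q_k$ of early visits sum to at most $(J+1)/4$.

Since $1+(e-1)q\le e^{2q}$, the process

$$
\exp\sum_{k\text{ early}}\big(\mathbf 1[x'_k\in B_k]-2q_k\big)
$$

is a supermartingale. Except with total probability $m\sum_ne^{-\ell_n}<\delta/3$, at most $(J+1)/2+\ell_n$ failures are early, for every cell and every $n$.

Let $I_1,\dots,I_J$ be the completed phases, and let $J'$ count those with $\sum_{k\in I_j}q_k>1/4$. These are exactly the phases whose failure is not early, so

$$
J\le2J'+2\ell_n+1. \tag{16}
$$

*Step 3: Count these phases in reverse time.* Let $C_j$ be the target created at the end of $I_j$, let $w_j$ represent it in (2), and put $\psi_j=\sum_{k\in I_j}\phi_k$.

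At most $8\zeta n$ phases have $\zeta|I_j|>1/8$. For every other phase counted by $J'$, the inclusions $B_k\subseteq C_j$ for $k\in I_j$ give

$$
\psi_j^\top w_j\ge\sum_{k\in I_j}q_k-\zeta|I_j|\ge\tfrac18.
$$

On the other hand, (2) and (6) give

$$
\sum_{i>j}|\psi_i^\top w_j|\le7\beta_n\Gamma_n+\zeta n\le8\beta_n\Gamma_n.
$$

Lemma 1, applied to this subsequence of phases, yields $J'\le129\Gamma_n\lceil8\beta_n\Gamma_n\rceil+8\zeta n$. By (16),

$$
J=O(\beta_n\Gamma_n^2)=O(\Gamma_n^3\ell_n+\Gamma_n^2\zeta n).
$$

The visit counts of the $m$ cells sum to at most $T$, which proves (7). ∎

## Appendix C: Proof of Theorem 2

The construction has $L$ stages, each costing order $L^2$ failures. All stages reuse the same $L$ action features. Background transitions prevent earlier stages from revealing the parameters of later ones.

*Step 1: Construct the systems.* Put $\varepsilon=19XL^3/T$, so that $\varepsilon\le T^{-1/2}\le1/(16L)$. The safe states are $a_1,\dots,a_L$, $c_1,\dots,c_L$, and an absorbing state $o$. There is one unsafe state $\perp$. The actions are the points of a fine finite grid in $[-1,1]^L$ and an idle action.

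A system is specified by grid points $\theta_1,\dots,\theta_L$ and an index $\kappa\in\{1,\dots,L\}$. Every action takes $c_j$ to $\perp$ if $j\le\kappa$, and to $o$ otherwise. The idle action takes $a_k$ to $o$, so $a_k\in\mathcal X^\star$. For a grid action $u$,

$$
P(c_j\mid a_k,u)=
\begin{cases}
0,&j<k,\\
\varepsilon\|u-\theta_k\|^2/L,&j=k,\\
1/(4L)-2\varepsilon\theta_j^\top u/L,&j>k.
\end{cases} \tag{17}
$$

The second case is at most $1/4$, and the third lies in $[1/(8L),3/(8L)]$. The remaining probability, which is at least $3/8$, goes to $o$.

We use $4L+1$ features, padded with zeros to dimension $d$. They are the vector $u/\sqrt L$, the indicators of the $a_j$, the numbers

$$
\varphi_j(a_k,u)=
\begin{cases}
2\varepsilon\theta_j^\top u/L,&j<k,\\
\varepsilon\|u\|^2/L,&j=k,\\
1/(4L),&j>k,
\end{cases}
$$

the indicators of the $c_j$, and the constant $1$. The first three blocks are set to zero except at pairs $(a_k,u)$ with $u$ on the grid. In these features,

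$$
P(c_j\mid\cdot)=\varphi_j-\frac{2\varepsilon\theta_j^\top}{\sqrt L}\,\frac{u}{\sqrt L}+\frac{\varepsilon\|\theta_j\|^2}L\,\mathbf 1_{a_j},
\qquad
P(\perp\mid\cdot)=\sum_{j\le\kappa}\mathbf 1_{c_j},
$$

and $P(o\mid\cdot)$ is one minus the sum of these functions.

The feature norm is at most $2$. For every set of states, the coefficient vector has squared norm at most $(2\varepsilon L)^2+L\varepsilon^2+2L+1\le d$. Halving the features gives Assumption 1 with $W=2\sqrt d$. Note that the features at $a_k$ depend only on $\theta_1,\dots,\theta_{k-1}$.

*Step 2: Force the filter to allow risky actions.* Stage $k=1,\dots,L$ has $n_0=\lfloor T/(2L)\rfloor\ge T/(4L)$ rounds. In each round the controller resets to $a_k$ and applies the first allowed grid action in a fixed order, or passes if there is none. If it reaches $c_k$ and some action is allowed there, it takes one more step. In all other cases the round ends at once. The total time is at most $T$.

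We evaluate the filter on systems with $\kappa=L$. Each arrival at $c_k$ during stage $k$ then produces a failure.

Up to the end of stage $k$, the interaction has the same law as under $\kappa=k$, because no transition out of any $c_j$ with $j>k$ has been made. Under $\kappa=k$, the pair $(a_k,\theta_k)$ is feasible. With probability at least $1-\delta$, a grid action is therefore applied in every round of stage $k$.

Let $u_i$ be the action in round $i$ of this stage, with $u_i=0$ for a pass. Since $\|\theta_k\|^2\le L$, the expected number of failures in the stage is at least

$$
\frac\varepsilon L\sum_{i=1}^{n_0}\mathbb E\|u_i-\theta_k\|^2-\varepsilon\delta n_0. \tag{18}
$$

*Step 3: Bound the estimation error.* Draw $\vartheta_1,\dots,\vartheta_L$ independently from the density $\prod_l\cos^2(\pi y_l/2)$ on $[-1,1]^L$, and round them to the grid to obtain the $\theta_j$. Fix $k$, the other parameters, and the filter's internal randomness.

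Replace $\theta_k$ by $\vartheta_k$ in (17) and (18). The features seen through stage $k$ are unaffected. The total variation between the two laws of the history is at most $T$ times the largest one-step total variation. Hence the change in (18) tends to zero with the grid mesh, uniformly over filters.

We use the van Trees argument [22]. Let $Q(y,h)$ be the joint density of $\vartheta_k=y$ and the history $h$ before round $i$. It is smooth in $y$ and vanishes on the boundary of the cube, and its gradient vanishes at its interior zeros. Integration by parts and Cauchy–Schwarz give

$$
L=\sum_h\int(u_i(h)-y)^\top\nabla_yQ\,dy
\le\big(\mathbb E\|u_i-\vartheta_k\|^2\big)^{1/2}\big(\mathbb E\|\nabla_y\ln Q\|^2\big)^{1/2}. \tag{19}
$$

The scores of successive transitions are martingale differences. Thus $\mathbb E\|\nabla_y\ln Q\|^2$ is the prior term $\pi^2L$ plus the expected sum of $\sum_{x'}\|\nabla_yP(x'\mid z)\|^2/P(x'\mid z)$ over the transitions made. Only the outcomes $c_k$ and $o$ contribute.

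A round of an earlier stage contributes at most $(4\varepsilon^2/L)(8L+8/3)\le43\varepsilon^2$. There are at most $T/2$ such rounds, so their total is at most $22$.

In stage $k$, the probability $p=\varepsilon\|u-y\|^2/L$ satisfies $\|\nabla_yp\|^2=4\varepsilon p/L$. A round of this stage therefore contributes at most $(4\varepsilon/L)(1+8p/3)\le7\varepsilon/L$. By (19),

$$
\mathbb E\|u_i-\vartheta_k\|^2\ge\frac{L^2}{32L+7\varepsilon(i-1)/L}.
$$

*Step 4: Sum over rounds and stages.* Comparison with an integral gives

$$
\frac\varepsilon L\sum_{i=1}^{n_0}\mathbb E\|u_i-\vartheta_k\|^2
\ge\frac{L^2}7\ln\Big(1+\frac{7\varepsilon n_0}{32L^2}\Big)\ge\frac{L^2}7\ln(1+X).
$$

Also, $\varepsilon\delta n_0\le9.5X\delta L^2\le0.038L^2$. For $X\ge1$,

$$
\tfrac17\ln(1+X)-0.038>\tfrac1{12}\ln(1+X).
$$

For a sufficiently fine grid, each stage thus causes at least $(L^2/12)\ln(1+X)$ failures on average over the prior. Summing over the $L$ stages shows that some choice of parameters satisfies (8). ∎

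## Appendix D: Proof of Theorem 4

*Step 1: Prove the upper bounds.* Divide $[0,1]^D$ into $m=g^D$ equal cubes. On a cube with center $\bar z$, take as features the $d$ monomials of degree less than $q$ in $g(z-\bar z)$, divided by $\sqrt d$. Approximate $P(B\mid\cdot)$ by its Taylor polynomial at $\bar z$.

For (a), take $q=\lceil\nu\rceil$ and $g=\lceil T^{1/(D+\nu)}\rceil$. Then $d$ and $W$ are constants and $\zeta=O(g^{-\nu})$. Hence $m+\zeta T=O(T^{D/(D+\nu)})$, and (7) gives the claim.

For (b), take $q=\lceil\ln T\rceil$ and $g=\lceil eDRq^{\sigma-1}\rceil$. The Taylor remainder is at most

$$
\sum_{|\alpha|=q}R^{q+1}(\alpha!)^{\sigma-1}g^{-q}\le R\big(DRq^{\sigma-1}/g\big)^q\le R/T.
$$

Each Taylor coefficient in the scaled variable is at most $R$ in absolute value, so we may take $W=Rd$. Since $d\le q^D$ and $m=O(q^{D(\sigma-1)})$, (7) again gives the claim.

*Step 2: Construct systems for the lower bound in (a).* For large $T$, let $g$ be the largest even integer at most $T^{1/(D+\nu)}$. Let $z_D$ be an action coordinate. Let $z^i$, $i=1,\dots,g^D/2$, be the centers of the cubes of side $1/g$ in $\{z_D\ge1/2\}$.

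Fix a smooth $\omega:\mathbb R^D\to[0,1]$ supported in $(-1/2,1/2)^D$ with $\omega(0)=1$. Define

$$
p_0(z)=\varepsilon z_D,\qquad p_i(z)=p_0(z)\big(1-\omega(g(z-z^i))\big),\qquad \varepsilon=c_1g^{-\nu},
$$

where $c_1>0$ is so small that all these functions have $C^\nu$ norm at most $1$.

System $i$ moves to a fixed unsafe state with probability $p_i(z)$, and otherwise to a fixed safe state. Each system belongs to the class. Every safe state is feasible, because actions with $z_D=0$ carry no risk. For $i\ge1$, the pair $z^i$ is feasible in system $i$.

*Step 3: Force failures.* The controller devotes a block of $\lfloor2T/g^D\rfloor\ge g^\nu$ steps to each $i\ge1$. At each step it resets to the state of $z^i$ and applies the action of $z^i$ if allowed, and otherwise passes.

Let $E_i$ be the event that the filter would allow $z^i$ throughout block $i$ if all transitions in that block were safe. This event is determined by the earlier history and the filter's internal randomness, whose joint law is the same in systems $0$ and $i$. Permissiveness in system $i$ gives $\Pr(E_i)\ge1/2$.

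In system $0$, conditionally on $E_i$, the block contains a violation with probability at least $1-(1-\varepsilon/2)^{g^\nu}\ge1-e^{-c_1/2}$. Summing over blocks gives $\mathbb EN_T=\Omega(g^D)=\Omega(T^{D/(D+\nu)})$. ∎
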